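\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\QED}{\hfill\ensuremath{\blacksquare}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}
\newcommand{\bdelta}{\boldsymbol{\delta}}
\newcommand{\bxi}{\boldsymbol{\xi}}
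\newcommand{\bzeta}{\boldsymbol{\zeta}}

\begin{document}

\title{Sharp Non-Asymptotic Analysis of Classical Spectrum Estimators for $L$-mixing and Slowly Mixing Time-series Data with Estimated Means}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Bartlett and Welch methods are standard ways to estimate the power spectral density of a time series. For $L$-mixing data with unknown mean, Zheng and Lamperski bounded their $L_q$ deviation by $O(1/\sqrt{k})$, with $k$ the number of segments. That bound needs summable mixing coefficients and comes with no lower bound. In this work, we determine the order of the worst-case deviation for every prescribed decay of the mixing coefficients, summable or not. For $N$ samples and segment length $M$, it is $M\bar g(N/q)\,\bar g(\min\{M,N/q\})$, where $\bar g$ is an explicit average of the coefficients. The upper bounds have absolute constants, cover the batch and online algorithms, and allow any window, overlap, and dimension. For nonnegative windows, bounded scalar processes give matching lower bounds. In particular, coefficients $g(\tau)$ guarantee the rate $1/\sqrt{k}$ if and only if $\sum_{\tau\ge1}g(\tau)/\sqrt{\tau}<\infty$, and otherwise no estimator attains this rate. For $L$-mixing data, the factor $q^{3/2}$ in the known bound becomes $\sqrt{q}$ once $N\ge qM$, which is optimal.
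\end{abstract}

\section{Introduction}

Many tasks in signal processing and control call for the power spectral density of a signal that is observed only over a finite time. When no parametric model is trusted, the usual choices are smoothed periodograms, lag-window estimators, and the segment-averaging methods of Bartlett and Welch \cite{stoica}. The last two can also be run recursively on streaming data.

The large-sample behavior of these estimators is well understood (see, e.g., \cite{stoica,liuwu}), while finite-sample guarantees are more recent. Under summable physical dependence measures \cite{wu}, they are available for smoothed periodograms \cite{fiecas,wang} and for lag-window estimators \cite{zhangwu}. For uniformly ergodic Markov chains, \cite{moulines} bounds the moments of the overlapped batch means estimator, which is a Welch estimator at frequency zero, with a factor $q^2$ at order $q$. Lamperski \cite{lamperski} treats the Bartlett and Welch methods for Gaussian and linear sub-Gaussian data.

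The closest work is that of Zheng and Lamperski on $L$-mixing data, a class introduced in \cite{gerencser}. After treating zero-mean data in \cite{zl24}, they proved in \cite{zl25} that the batch and online algorithms with estimated means have deviations of order $1/\sqrt{k}$ in every $L_q$. The thesis \cite{thesis} reports these as the best available bounds. Three questions remain. Is summability of the mixing coefficients needed for this rate? What is the rate when they decay more slowly? How must the error depend on the moment order, and hence on the confidence level, and on the overlap?

Our contribution is one formula, \eqref{eq:Psi} below, that answers all three. Theorems~\ref{thm:batch} and \ref{thm:online} show that it bounds the deviation of the batch and online algorithms, and Theorem~\ref{thm:lower} gives matching lower bounds. For coefficients of size $\tau^{-\alpha}$, the bounds of \cite{zl25} require $\alpha>1$. We find that the rate $1/\sqrt{k}$ holds exactly when $\alpha>1/2$, and we obtain the rate for all other $\alpha$. The online bound is a maximal inequality, so it yields a guarantee that holds at all iterations and frequencies at once.

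For linear sums, conditions of the form $\sum g(\tau)/\sqrt{\tau}<\infty$ go back to McLeish \cite{mcleish} and Maxwell and Woodroofe \cite{mw}. See \cite{pu,puw} for maximal inequalities and optimality, and \cite{dejong} for consistency of long-run variance estimators under a related condition. Our treatment of linear sums is a variation on that work. The new part is the two-sided analysis of the quadratic statistic, jointly in all of its parameters.

Section~\ref{sec:setup} fixes the algorithms and assumptions, and Section~\ref{sec:conv} states the results. Section~\ref{sec:tools} develops the moment inequalities. These are applied to the supporting lemmas in Section~\ref{sec:support} and to the main results in Section~\ref{sec:proofs}. Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conclusion} concludes.

\section{Problem Setup}\label{sec:setup}

\subsection{Notation}

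Bold symbols are random, $j=\sqrt{-1}$, $a\wedge b=\min\{a,b\}$, and $A^\star$ is the conjugate transpose. Vectors carry the Euclidean norm and matrices the Frobenius norm, both written $\|\cdot\|$. We write $\|\bx\|_{L_p}=(\E\|\bx\|^p)^{1/p}$. Sums such as $\sum_{i<m}$ start at $0$. The largest partial sum of a sequence is denoted by
\[
\cS_m(\bx)=\max_{1\le l\le m}\Big\|\sum_{i<l}\bx_i\Big\|.
\]

\subsection{Problem and Algorithm}

Let $\by[t]\in\mathbb{R}^n$, $t\ge0$, be stationary with mean $\mu$ and autocovariance $R[d]$. Its power spectral density is $\Phi(s)=\sum_{d\in\mathbb{Z}}e^{-j2\pi sd}R[d]$, when this series converges.

Fix integers $1\le K\le M$ and a window $v\in\mathbb{R}^M$, normalized so that $\|v\|=1$. The Welch method allows any such choice, and the Bartlett method is the case $K=M$, $v_a=1/\sqrt{M}$. With $w_a(s)=v_ae^{-j2\pi as}$ and $h(s)=\sum_{a<M}w_a(s)$, set
\[
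\hat\by_i(s)=\sum_{a<M}w_a(s)\by[iK+a],\qquad
\bar\by_i=\frac1M\sum_{a<M}\by[iK+a],\qquad
\hat\bmu_k=\frac1k\sum_{i<k}\bar\by_i,
\]
and $\hat\bmu_0=0$. We usually suppress $s$. The two algorithms of \cite{zl25} are:
\begin{itemize}
\item \textit{Batch Algorithm:}
\[
\hat\bPhi^{\rm b}_k=\frac1k\sum_{i<k}(\hat\by_i-h\hat\bmu_k)(\hat\by_i-h\hat\bmu_k)^\star.
\]
\item \textit{Online Algorithm} (the closed form of the recursion with step sizes $1/(k+1)$):
\[
\hat\bPhi^{\rm o}_k=\frac1k\sum_{i<k}(\hat\by_i-h\hat\bmu_i)(\hat\by_i-h\hat\bmu_i)^\star.
\]
\end{itemize}
Put $\tilde\by_i=\hat\by_i-h\mu$. When the mean is known, both algorithms are replaced by
\[
\tilde\bPhi_k=\frac1k\sum_{i<k}\tilde\by_i\tilde\by_i^\star .
\]
As in \cite{zl25}, the error is measured from $\bar\Phi=\E[\tilde\by_i\tilde\by_i^\star]$. The first $k$ segments use $N_k=(k-1)K+M$ samples, and each sample lies in at most $r=\lceil M/K\rceil$ segments.

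\subsection{Background on $L$-mixing Processes and Mixing Profiles}

Let $(\cF_t)_{t\ge0}$ be increasing and $(\cF_t^+)_{t\ge0}$ decreasing $\sigma$-algebras, with $\cF_t$ independent of $\cF_t^+$ and $\by[t]$ measurable for $\cF_t$. Define
\[
\gamma_p(\tau,\by)=\sup_{t\ge\tau}\big\|\by[t]-\E[\by[t]\mid\cF^+_{t-\tau}]\big\|_{L_p},\qquad
M_p(\by)=\sup_t\|\by[t]\|_{L_p},\qquad
\Gamma_{d,p}(\by)=\sum_{\tau\ge0}\gamma_p(\tau,\by).
\]
The process is $L$-mixing if $M_p(\by)$ and $\Gamma_{d,p}(\by)$ are finite for all $p\ge1$. For $t<0$, we take $\cF_t$ to be trivial and $\cF_t^+$ to contain all events. This preserves monotonicity and independence, and the difference in the definition of $\gamma_p$ then vanishes for $t<\tau$.

A \emph{profile} is a nonincreasing sequence $g(\tau)\ge0$, $\tau=0,1,\dots$, with $g(0)>0$. We extend it by $g(t)=g(\lfloor t\rfloor)$. For real $q\ge2$, let $\cC_q(g)$ be the class of stationary processes, of any dimension, such that
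\[
\gamma_{2q}(\tau,\by)\le g(\tau)\quad\text{for all }\tau\ge0
\]
for some pair $(\cF,\cF^+)$. Let $\cC^0_\infty(g)$ be the subclass of scalar zero-mean processes with $\gamma_\infty(\tau,\by)\le g(\tau)$.

The variable $\E[\by[t]\mid\cF^+_{t-\tau}]$ has mean $\mu$ and is independent of $\cF_{t-\tau}$. So every $\by\in\cC_q(g)$ satisfies
\begin{equation}\label{eq:proj}
\big\|\E[\by[t]-\mu\mid\cF_{t-\tau}]\big\|_{L_{2q}}\le g(\tau),\qquad t,\tau\ge0.
\end{equation}

For $x>0$, define
\[
G(x)=\int_0^x\frac{g(t)}{2\sqrt t}\,dt,\qquad
\bar g(x)=\frac{G(x)}{\sqrt x}=\int_0^1g(xu^2)\,du .
\]
Then $g\le\bar g\le g(0)$, $G$ is nondecreasing, and $(G^2)'=g\bar g$ almost everywhere. Hence, for $0<x\le x'$,
\begin{equation}\label{eq:gbar}
\bar g(x')\le\bar g(x)\le\sqrt{x'/x}\;\bar g(x'),\qquad
\int_0^xg^2\le G(x)^2\le g(0)\int_0^xg .
\end{equation}
The rate studied in this paper is
\begin{equation}\label{eq:Psi}
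\Psi_k=M\,\bar g(T_k)\,\bar g(M\wedge T_k),\qquad T_k=N_k/q .
\end{equation}
Equivalently,
\begin{equation}\label{eq:Psi2}
\Psi_k=\begin{cases}\sqrt{M/T_k}\;G(M)\,G(T_k),&T_k\ge M,\\ (M/T_k)\,G(T_k)^2,&T_k\le M.\end{cases}
\end{equation}
Since $T_k$ increases and $T_k/k$ does not, \eqref{eq:gbar} shows that
\begin{equation}\label{eq:mono}
\Psi_k\text{ is nonincreasing in }k,\qquad k\,\bar g(T_k)^2\text{ and }k\Psi_k\text{ are nondecreasing in }k.
\end{equation}

\subsection{Comparison with Assumptions from \cite{zl25}}\label{ss:comparison}

For $\tau'\ge\tau$ we have $\cF^+_{t-\tau}\subset\cF^+_{t-\tau'}$, which gives $\gamma_p(\tau',\by)\le2\gamma_p(\tau,\by)$. A nonconstant $L$-mixing process therefore lies in $\cC_q(g)$ with $g(\tau)=\sup_{\tau'\ge\tau}\gamma_{2q}(\tau',\by)\le 2\gamma_{2q}(\tau,\by)$. Here $g(0)\le2M_{2q}(\by)$, so \eqref{eq:gbar} gives
\begin{equation}\label{eq:GL}
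G(\infty)^2\le4M_{2q}(\by)\Gamma_{d,2q}(\by).
\end{equation}
Our results thus cover all data allowed in \cite{zl25}, and they assume no decay of $g$.

They also do not need the representation by independent innovations that underlies physical dependence. Section~\ref{sec:examples} gives a process with $G(\infty)<\infty$ whose physical dependence measures are not summable. On the other hand, special structure, such as Gaussianity in \cite{lamperski}, carries information that the profile does not, and can give a better dependence on the confidence level.

\subsection{Moment Properties of Transformed Data}

Lemmas~\ref{lem:data} and \ref{lem:mean} hold for $\tilde\by_i=\sum_{a<M}w_a(\by[iK+a]-\mu)$ with any unit vector $w\in\mathbb{C}^M$. In particular, they apply to $\check\by_i=\sqrt M(\bar\by_i-\mu)$.

\begin{lemma}\label{lem:data}
{\it Let $\by\in\cC_q(g)$ and $c_1=11000$. For all $i\ge0$, $k\ge1$, and $2\le p\le2q$,
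\begin{align}
\|\tilde\by_i\|_{L_p}&\le8\sqrt M\,\bar g(M/p),\label{eq:single}\\
\Big\|\sum_{i<k}\|\tilde\by_i\|^2\Big\|_{L_q}&\le c_1\,kM\,\bar g(M\wedge T_k)^2.\label{eq:energy}
\end{align}}
\end{lemma}

\section{Convergence Analysis}\label{sec:conv}

Unless stated otherwise, the results hold for every profile $g$, real $q\ge2$, $k\ge1$, $1\le K\le M$, window, and frequency.

\subsection{Convergence of Mean Estimates}

\begin{lemma}\label{lem:mean}
{\it Let $\by\in\cC_q(g)$. If $I$ is a set of $m$ consecutive segment indices and $|f_i|\le1$, then
\[
\Big\|\sum_{i\in I}f_i\tilde\by_i\Big\|_{L_{2q}}\le20\,m\sqrt M\,\bar g(T_m).
\]
In particular, $\|\hat\bmu_k-\mu\|_{L_{2q}}\le20\,\bar g(T_k)$.}
\end{lemma}

\subsection{Main Results}

We begin with the upper bounds for the two algorithms.

\begin{theorem}\label{thm:batch}
{\it If $\by\in\cC_q(g)$, then the batch algorithm satisfies
\[
\big\|\hat\bPhi^{\rm b}_k(s)-\bar\Phi(s)\big\|_{L_q}\le5\cdot10^4\,\Psi_k .
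\]}
\end{theorem}

\begin{theorem}\label{thm:online}
{\it If $\by\in\cC_q(g)$, then the online algorithm satisfies
\[
\Big\|\max_{1\le l\le k}\frac lk\big\|\hat\bPhi^{\rm o}_l(s)-\bar\Phi(s)\big\|\Big\|_{L_q}\le2\cdot10^5\,\Psi_k+\frac{2M\|\mu\|^2}{k}.
\]}
\end{theorem}

The last term comes from the initialization $\hat\bmu_0=0$. It cannot be dropped, since constant data give the error $|h(s)|^2\|\mu\|^2/k$.

Both theorems follow from the next result. It treats the known mean and isolates the cost of estimating the mean. When $G(\infty)<\infty$, that cost is $O(1/k)$ for the batch algorithm and $O(\ln^2k/k)$ for the online algorithm, whereas \cite{zl25} bounds it by $O(1/\sqrt k)$.

\begin{proposition}\label{prop:main}
{\it Let $\by\in\cC_q(g)$ and $\beta=|h(s)|/\sqrt M\le1$. Then
\begin{align}
\Big\|\max_{l\le k}\frac lk\|\tilde\bPhi_l-\bar\Phi\|\Big\|_{L_q}&\le46000\,\Psi_k,\label{eq:known}\\
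\|\hat\bPhi^{\rm b}_k-\tilde\bPhi_k\|_{L_q}&\le1200\,\beta M\bar g(T_k)^2,\label{eq:costb}\\
\Big\|\max_{l\le k}\frac lk\|\hat\bPhi^{\rm o}_l-\tilde\bPhi_l\|\Big\|_{L_q}&\le\beta\Big(130000\,\Psi_k+\frac{2M\|\mu\|^2}k\Big),\label{eq:costo}\\
\|\hat\bPhi^{\rm o}_k-\tilde\bPhi_k\|_{L_q}&\le\beta\Big(2000\ln^2(ek)\,M\bar g(T_k)^2+\frac{2M\|\mu\|^2}k\Big).\label{eq:costo2}
\end{align}}
\end{proposition}

For the lower bounds, let $\kappa=(\sum_av_a)^2/M$. This equals $1$ for the rectangular window and about $2/3$ for the Hann window.

\begin{theorem}\label{thm:lower}
{\it There are absolute constants $c,c'>0$ such that the following hold whenever all $v_a\ge0$.
\begin{enumerate}
\item[(a)] For the known-mean estimator,
\[
\sup_{\by\in\cC^0_\infty(g)}\|\tilde\bPhi_k(s)-\bar\Phi(s)\|_{L_q}\ge c\,\kappa^3\,\Psi_k .
\]
\item[(b)] For every measurable function $\check\bPhi$ of $\by[0],\dots,\by[N_k-1]$,
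\[
\sup_{\by\in\cC^0_\infty(g)}\|\check\bPhi-\bar\Phi(s)\|_{L_q}\ge c\,\kappa\sqrt{M/T_k}\;G(M)\big(G(T_k)-G(2M)\big).
\]
\item[(c)] The bound in (a), with $c/2$ in place of $c$, holds for $\hat\bPhi^{\rm b}_k$ and $\hat\bPhi^{\rm o}_k$ for all $k$ if $|h(s)|\le c'\kappa^3\sqrt M$. It holds for them at every frequency once $k$ exceeds a threshold depending only on $g,q,M,K,\kappa$.
\end{enumerate}}
\end{theorem}

\begin{remark}
Since $\int_{-1/2}^{1/2}|h(s)|^2ds=1$, the first condition in (c) excludes a set of frequencies of measure $O(\kappa^{-6}/M)$. Some restriction is necessary. For $k=1$ and $s=0$ the batch Bartlett estimate is zero, so by \eqref{eq:single} its error is at most $128G(M)^2$, which can be far below $\Psi_1$.
\end{remark}

The theorems identify the exact condition for the rate in \cite{zl25}.

\begin{corollary}\label{cor:threshold}
{\it Fix $g,q,M,K,s$ and a nonnegative window. As $k\to\infty$,
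\[
\sup_{\by\in\cC_q(g)}\|\hat\bPhi^{\rm b}_k(s)-\bar\Phi(s)\|_{L_q}=\Theta\Big(\frac1{\sqrt k}\sum_{\tau<k}\frac{g(\tau)}{\sqrt{\tau+1}}\Big).
\]
The same holds for the online algorithm over processes with $\|\mu\|$ below a fixed bound. In particular, the rate is $O(1/\sqrt k)$ if and only if $\sum_\tau g(\tau)/\sqrt{\tau+1}<\infty$. If this series diverges, then no estimator of $\bar\Phi(s)$ has a worst-case error of smaller order than the one displayed.}
\end{corollary}

They also sharpen the bounds of \cite{zl25} under its own hypothesis.

\begin{corollary}\label{cor:Lmixing}
{\it If $\by$ is $L$-mixing, then Theorems~\ref{thm:batch} and \ref{thm:online} hold with $\Psi_k$ replaced by
\[
4M_{2q}(\by)\Gamma_{d,2q}(\by)\max\Big\{\sqrt{\frac{qM}{N_k}},\ \frac{qM}{N_k}\Big\}.
\]}
\end{corollary}

\begin{remark}
Since $M/N_k\le r/k$, the last factor is at most $\max\{\sqrt{qr/k},qr/k\}$. The bounds in Theorems 1 and 2 of \cite{zl25} are at least a constant times
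\[
M_{4q}(\by)\Gamma_{d,4q}(\by)\,\frac{q^{3/2}\sqrt r+qr^2}{\sqrt k}.
\]
So our bound is never of larger order, and for $k\ge qr$ it gains a factor of order $q+\sqrt q\,r^{3/2}$. Theorem~\ref{thm:lower}, applied to profiles that are constant for $\tau<\tau_0\le M\wedge T_k$ and zero afterwards, shows that the new order cannot be improved. We have not optimized the absolute constants, and for small $q$ and $r$ the bounds of \cite{zl25} can be numerically smaller.
\end{remark}

The maximal inequality gives a high-probability bound for the entire run of the online algorithm.

\begin{theorem}\label{thm:highprob}
{\it Suppose that for each $q\ge2$ we have $\by\in\cC_q(g_q)$ for some profile $g_q$, and write $\Psi_k(q)$ for the corresponding rate \eqref{eq:Psi}. For $\nu\in(0,1)$, let $q_k=\ln\big(16M(1+\lceil\log_2k\rceil)^2/\nu\big)$. With probability at least $1-\nu$,
\[
\sup_s\big\|\hat\bPhi^{\rm o}_k(s)-\bar\Phi(s)\big\|\le3\cdot10^6\,\Psi_k(q_k)+\frac{11M\|\mu\|^2}k\qquad\text{for all }k\ge1 .
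\]}
\end{theorem}

Finally, the condition in Corollary~\ref{cor:threshold} already ensures that the spectral density exists and that the bias vanishes as the window grows.

\begin{proposition}\label{prop:bias}
{\it If $\by\in\cC_q(g)$ and $G(\infty)<\infty$, then $\sum_{d\ge0}\|R[d]\|\le12G(\infty)^2$. Consequently, with $v_a=0$ for $a\ge M$,
\[
\sup_s\|\Phi(s)-\bar\Phi(s)\|\le2\sum_{d\ge1}\Big(1-\sum_av_av_{a+d}\Big)\|R[d]\|,
\]
and this tends to zero along any sequence of windows with $\sum_av_av_{a+d}\to1$ for each $d$.}
\end{proposition}

\section{Variations on Classical Moment Inequalities}\label{sec:tools}

In this section, random variables take values in a finite-dimensional inner product space, and $(\cH_t)_{t\in\mathbb{Z}}$ is a filtration. For $\lambda>0$ and $p\ge2$, the function $V(x)=(\lambda^2+\|x\|^2)^{p/2}$ satisfies
\begin{equation}\label{eq:V}
\frac{\partial^2}{\partial\theta^2}V(x+\theta d)\le p(p-1)V(x+\theta d)^{1-2/p}\|d\|^2 .
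\end{equation}
The first lemma is known (see \cite{pinelis,rio}). We include its short proof to fix the constants.

\begin{lemma}\label{lem:mart}
{\it For $p\ge2$ and martingale differences $\bd_i\in L_p$,
\[
\Big\|\sum_{i<m}\bd_i\Big\|_{L_p}^2\le(p-1)\sum_{i<m}\|\bd_i\|_{L_p}^2,\qquad
\|\cS_m(\bd)\|_{L_p}^2\le2p\sum_{i<m}\|\bd_i\|_{L_p}^2 .
\]}
\end{lemma}

{\it Proof.}
Let $\psi(\theta)=\E V(\sum_{l<i}\bd_l+\theta\bd_i)$, so that $\psi'(0)=0$. By \eqref{eq:V} and H\"older's inequality, $\psi''\le p(p-1)\psi^{1-2/p}\|\bd_i\|_{L_p}^2$. Hence $(\psi^{2/p})''\le2(p-1)\|\bd_i\|^2_{L_p}$, and so $\psi(1)^{2/p}\le\psi(0)^{2/p}+(p-1)\|\bd_i\|_{L_p}^2$. Letting $\lambda\to0$ and summing over $i$ gives the first bound. The second follows from Doob's inequality and $p^2/(p-1)\le2p$.
\QED

The next lemma replaces Gerencs\'er's inequality for weighted sums. It uses the multiscale martingale decomposition of \cite{mcleish,pu,puw}, stopped at lag $N/p$.

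\begin{lemma}\label{lem:linear}
{\it Let $p\ge2$ and let $g$ be a profile. Let $\bu_t$, $0\le t<N$, be adapted, with $\|\E[\bu_t\mid\cH_{t-\tau}]\|_{L_p}\le g(\tau)$ for all $\tau\ge0$. For every $f\in\mathbb{C}^N$,
\[
\Big\|\sum_{t<N}f_t\bu_t\Big\|_{L_p}\le8\sqrt N\,\|f\|\,\bar g(N/p),\qquad
\|\cS_N(f\bu)\|_{L_p}\le11\sqrt N\,\|f\|\,\bar g(N/p).
\]}
\end{lemma}

{\it Proof.}
Let $x=N/p$ and $\ell_i=(4^i-1)\wedge\lfloor x\rfloor$. Telescoping gives
\[
\bu_t=\E[\bu_t\mid\cH_{t-\lfloor x\rfloor}]+\sum_{i\ge0:\,4^i\le x}\bd_{t,i},\qquad
\bd_{t,i}=\E[\bu_t\mid\cH_{t-\ell_i}]-\E[\bu_t\mid\cH_{t-\ell_{i+1}}].
\]
The first term contributes at most $g(x)\sum_t|f_t|\le\sqrt N\|f\|\bar g(x)$ to either bound.

Fix $i$ with $4^i\le x$. Along each residue class of $t$ modulo $\ell_{i+1}-\ell_i\le3\cdot4^i$, the $\bd_{t,i}$ are martingale differences with $L_p$ norm at most $2g(4^i-1)$. Apply Lemma~\ref{lem:mart} in each class and the Cauchy--Schwarz inequality across classes:
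\[
\Big\|\sum_tf_t\bd_{t,i}\Big\|_{L_p}\le2\sqrt{3p}\;2^ig(4^i-1)\,\|f\|.
\]
For the largest partial sum, the same holds with an extra factor $\sqrt2$. Since $g(t)\ge g(4^i-1)$ for $t<4^i$,
\begin{equation}\label{eq:scales}
\sum_{i:\,4^i\le x}2^ig(4^i-1)\le2\sum_{i:\,4^i\le x}\int_{4^{i-1}}^{4^i}\frac{g(t)}{2\sqrt t}\,dt\le2G(x).
\end{equation}
Now use $\sqrt p\,G(x)=\sqrt N\bar g(x)$, $1+4\sqrt3\le8$, and $1+4\sqrt6\le11$.
\QED

The last lemma is a Bernstein inequality that uses moments only up to order $q$. Its proof adapts the product method of Lata{\l}a \cite{latala} to conditional moments.

\begin{lemma}\label{lem:bern}
{\it Let $q\ge2$, $b>0$, and $p_0=\max\{1,q/m\}$. Let $\bx_i$, $0\le i<m$, be adapted, and suppose that almost surely
\[
\E[\|\bx_i\|^p\mid\cH_{i-1}]^{1/p}\le b\max\{1,p/p_0\},\qquad1\le p\le q.
\]
\begin{enumerate}
\item[(a)] Then $\big\|\sum_{i<m}\|\bx_i\|\big\|_{L_q}\le10\,mb$.
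\item[(b)] If also $m\ge q$ and $\E[\bx_i\mid\cH_{i-1}]=0$, then $\|\cS_m(\bx)\|_{L_q}\le20\,b\sqrt{qm}$.
\end{enumerate}}
\end{lemma}

{\it Proof.}
We use $l^l\le e^{l-1}l!$ for integers $l\ge1$, and
\begin{equation}\label{eq:binom}
(1+x)^\alpha\le\sum_{0\le l<\alpha}\frac{(\alpha x)^l}{l!}+x^\alpha,\qquad x,\alpha\ge0 .
\end{equation}
To verify \eqref{eq:binom} for $\alpha>0$, let $l_0$ be the largest integer strictly below $\alpha$. Bound the $l_0$th derivative of the left side using $(1+x)^{\alpha-l_0}\le1+x^{\alpha-l_0}$, and integrate $l_0$ times.

(a) Let $\lambda=4mb$, $\rho=q/m$, and $\theta=\rho/p_0=\rho\wedge1$. By \eqref{eq:binom},
\begin{align*}
\E\big[(1+\|\bx_i\|/\lambda)^q\mid\cH_{i-1}\big]
&\le e^{\rho/4}+\sum_{l\ge2}\frac{(\theta l/4)^l}{l!}+(\theta/4)^q\\
&\le e^{\rho/4}+\theta\Big(\frac e{16-4e}+\frac1{16}\Big)\le e^{\rho/4}+0.6\rho\le e^{0.85\rho}.
\end{align*}
Since $1+\sum_i\|\bx_i\|/\lambda\le\prod_i(1+\|\bx_i\|/\lambda)$, successive conditioning bounds the required norm by $e^{0.85}\lambda\le10mb$.

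(b) Now $p_0=1$. Use $V$ with $p=q$ and $\lambda=8b\sqrt{qm}\ge8bq$. The function $V^{1/q}$ is $1$-Lipschitz and at least $\lambda$, so Taylor's formula and \eqref{eq:V} give
\[
V(x+d)\le V(x)+V'(x)d+V(x)\frac{q^2}{2\lambda^2}\|d\|^2(1+\|d\|/\lambda)^{q-2}.
\]
By \eqref{eq:binom} with $\alpha=q-2$,
\begin{align*}
\E\big[\|\bx_i\|^2(1+\|\bx_i\|/\lambda)^{q-2}\mid\cH_{i-1}\big]
&\le b^2\Big(\sum_{l\ge0}\frac{(l+2)^{l+2}}{8^l\,l!}+q^28^{2-q}\Big)\\
&\le b^2\Big(\frac{2e}{(1-e/8)^3}+4\Big)\le23b^2 .
\end{align*}
The linear term has zero conditional mean. Therefore
\[
\E V\Big(\sum_{i<m}\bx_i\Big)\le\lambda^q\exp\Big(\frac{23mq^2b^2}{2\lambda^2}\Big)=\lambda^qe^{23q/128}.
\]
Doob's inequality gives $\|\cS_m(\bx)\|_{L_q}\le2e^{23/128}\lambda\le20b\sqrt{qm}$.
\QED

\section{Proof of Supporting Lemmas}\label{sec:support}

From now on, $\sigma=G(M)=\sqrt M\bar g(M)$.

\subsection{Reduction to Disjoint Segments}\label{ss:reduction}

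Split the indices $0,\dots,k-1$ into residue classes modulo $r$. There are $r\wedge k$ nonempty classes, each with at most $m=\lceil k/r\rceil$ members. Put $T'=mM/q$. We have $(r-1)K<M\le rK<2M$, so $N_k\le(m-1)rK+(r-1)K+M\le2mM$. Together with \eqref{eq:gbar}, this gives
\begin{equation}\label{eq:reduce}
(r\wedge k)m\le2k,\qquad\bar g(T')\le\sqrt2\,\bar g(T_k),\qquad\bar g(M\wedge T')\le\sqrt2\,\bar g(M\wedge T_k).
\end{equation}

Fix a residue $i_0$ and let $\bz_i=\tilde\by_{i_0+ir}$ for $0\le i<m$. For $i\in\mathbb{Z}$, let $\cG_i$ and $\cG_i^+$ be $\cF_t$ and $\cF_t^+$ at $t=(i_0+ir)K+M-1$. Then $\bz_i$ is $\cG_i$-measurable. For $\tau\ge1$, write
\[
\bz_i=\bz^+_{i,\tau}+\bdelta_{i,\tau},\qquad\bz^+_{i,\tau}=\E[\bz_i\mid\cG^+_{i-\tau}].
\]
The variable $\bz^+_{i,\tau}$ is independent of $\cG_{i-\tau}$, though it need not be $\cG_i$-measurable.

Sample $a$ of $\bz_i$ lies at least $(\tau-1)M+a$ steps after the time defining $\cG^+_{i-\tau}$. The triangle and Cauchy--Schwarz inequalities and \eqref{eq:gbar} therefore give
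\begin{equation}\label{eq:delta}
\|\bdelta_{i,\tau}\|_{L_{2q}}\le\Big(\sum_{a<M}g\big((\tau-1)M+a\big)^2\Big)^{1/2}\le\phi(\tau-1),
\end{equation}
where $\phi(0)=\sigma$ and $\phi(\tau)=\sqrt M\,g(\tau M)$ for $\tau\ge1$. Since $g(M)\le\bar g(M)$, the sequence $\phi$ is a profile.

\subsection{Proof of Lemma~\ref{lem:data}}

The bound \eqref{eq:single} is Lemma~\ref{lem:linear} with $N=M$ and $f=w$, whose hypothesis is \eqref{eq:proj}.

For \eqref{eq:energy}, work in one residue class and let $p_0=\max\{1,q/m\}$, so that $M/p_0=M\wedge T'$. For $1\le p\le q$, independence, Jensen's inequality, \eqref{eq:single}, and \eqref{eq:gbar} give
\begin{equation}\label{eq:condmom}
\E[\|\bz^+_{i,1}\|^{2p}\mid\cG_{i-1}]^{1/p}\le\|\bz_i\|^2_{L_{2p}}\le128M\bar g(M/p)^2\le128M\bar g(M\wedge T')^2\max\{1,p/p_0\}.
\end{equation}
By conditional Jensen, Lemma~\ref{lem:bern}(a) applies to $\bx_i=\E[\|\bz^+_{i,1}\|^2\mid\cG_i]$ with $b=128M\bar g(M\wedge T')^2$. Moreover, $\|\bz_i\|^2\le2\bx_i+2\E[\|\bdelta_{i,1}\|^2\mid\cG_i]$. Using \eqref{eq:delta}, we get
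\begin{equation}\label{eq:energyclass}
\Big\|\sum_{i<m}\|\bz_i\|^2\Big\|_{L_q}\le20mb+2m\sigma^2\le2562\,mM\bar g(M\wedge T')^2 .
\end{equation}
By \eqref{eq:reduce}, summing over the classes gives \eqref{eq:energy} with the constant $4\cdot2562\le c_1$.
\QED

\subsection{Proof of Lemma~\ref{lem:mean}}

The sum equals $\sum_tF_t(\by[t]-\mu)$ over $N_m$ consecutive samples, where $F_t=\sum_{i\in I}f_iw_{t-iK}$ and $w$ is extended by zero. Each $F_t$ has at most $r\wedge m$ nonzero terms, so $\|F\|^2\le(r\wedge m)m$. Also, $(r\wedge m)N_m\le rK(m-1)+mM\le3mM$. Lemma~\ref{lem:linear} with $p=2q$ gives the bound
\[
8\sqrt{3M}\,m\,\bar g(T_m/2)\le8\sqrt6\,m\sqrt M\,\bar g(T_m),
\]
and $8\sqrt6\le20$. The last claim follows from $\sqrt M(\hat\bmu_k-\mu)=\frac1k\sum_{i<k}\check\by_i$.
\QED

\section{Proofs of Main Results}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:main}: Known Mean}

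Use the notation of Section~\ref{ss:reduction}, and let $\bZ_i=\bz_i\bz_i^\star-\bar\Phi$. We will show that
\begin{equation}\label{eq:claim}
\|\cS_m(\bZ)\|_{L_q}\le11500\,mM\,\bar g(T')\,\bar g(M\wedge T').
\end{equation}
For $l\le k$, the matrix $l(\tilde\bPhi_l-\bar\Phi)$ is a sum of one partial sum from each residue class. So \eqref{eq:claim} and \eqref{eq:reduce} imply \eqref{eq:known}.

If $m<q$, then $T'<M$. In this case \eqref{eq:claim} follows from \eqref{eq:energyclass}, because $\cS_m(\bZ)\le\sum_i\|\bz_i\|^2+\E\sum_i\|\bz_i\|^2$.

Assume now that $m\ge q$, so that $T'\ge M$. Put $\Lambda=mM\bar g(M)\bar g(T')$, and note that
\[
\sigma^2\sqrt{qm}\le\sigma G(T')\sqrt{qm}=\Lambda .
\]

\emph{Martingale part.} With the convention $0/0=0$, let
\[
\bA_i=\frac{\|\bz^+_{i,1}\|^2}{\|\bz^+_{i,1}\|^2+\|\bdelta_{i,1}\|^2}\,\bz_i\bz_i^\star,\qquad\bB_i=\bz_i\bz_i^\star-\bA_i .
\]
Then $\|\bA_i\|\le2\|\bz^+_{i,1}\|^2$ and $\|\bB_i\|\le2\|\bdelta_{i,1}\|^2$. Decompose $\bZ_i=\bd_i+\bd_i'+\bu_i$, where
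\[
\bd_i=\E[\bA_i\mid\cG_i]-\E[\bA_i\mid\cG_{i-1}],\quad
\bd_i'=\E[\bB_i\mid\cG_i]-\E[\bB_i\mid\cG_{i-1}],\quad
\bu_i=\E[\bZ_i\mid\cG_{i-1}].
\]
By \eqref{eq:condmom}, $\E[\|\bd_i\|^p\mid\cG_{i-1}]^{1/p}\le512\sigma^2p$ for $1\le p\le q$. By \eqref{eq:delta}, $\|\bd_i'\|_{L_q}\le4\sigma^2$. Lemma~\ref{lem:bern}(b) and Lemma~\ref{lem:mart} give
\begin{equation}\label{eq:martpart}
\|\cS_m(\bd)\|_{L_q}\le10240\,\Lambda,\qquad\|\cS_m(\bd')\|_{L_q}\le6\,\Lambda .
\end{equation}

\emph{Predictable part.} Fix $i$ and $\tau\ge1$. Abbreviate $\cG=\cG_{i-\tau}$, $\bz^+=\bz^+_{i,\tau}$, and $\bdelta=\bdelta_{i,\tau}$, and let
\[
\bW=\bz_i\bz_i^\star-\bz^+(\bz^+)^\star=\bdelta(\bz^+)^\star+\bz^+\bdelta^\star+\bdelta\bdelta^\star.
\]
Since $\bz^+$ is independent of $\cG$, we have $\E[\bZ_i\mid\cG]=\E[\bW\mid\cG]-\E\bW$. The same independence and the conditional Cauchy--Schwarz inequality give
\[
\|\E[\bW\mid\cG]\|\le2\|\bz^+\|_{L_2}\,\E[\|\bdelta\|^2\mid\cG]^{1/2}+\E[\|\bdelta\|^2\mid\cG].
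\]
Only the second moment of $\bz^+$ enters, which is why no power of $q$ is lost here. By \eqref{eq:single}, $\|\bz^+\|_{L_2}\le8\sqrt2\,\sigma$. With \eqref{eq:delta} and $\phi\le\sigma$, we obtain
\[
\|\E[\bZ_i\mid\cG_{i-\tau}]\|_{L_q}\le2(16\sqrt2+1)\,\sigma\phi(\tau-1)\le48\,\sigma\phi(\tau-1).
\]
So Lemma~\ref{lem:linear} applies to $\bu_i$ with $\cH_i=\cG_{i-1}$, $p=q$, and the profile $48\sigma\phi$. Let $x=m/q\ge1$. Using $\lfloor t\rfloor\ge t-1$,
\[
\sqrt x\,\bar\phi(x)=\sigma+\sqrt M\int_1^x\frac{g(\lfloor t\rfloor M)}{2\sqrt t}\,dt
\le\sigma+\sqrt M\int_0^{x-1}\frac{g(tM)}{2\sqrt t}\,dt\le2G(T').
\]
Thus $\bar\phi(x)\le2\sqrt M\bar g(T')$, and
\[
\|\cS_m(\bu)\|_{L_q}\le11m\cdot48\sigma\,\bar\phi(x)\le1056\,\Lambda .
\]
Adding \eqref{eq:martpart} proves \eqref{eq:claim}.
\QED

\subsection{Proof of Proposition~\ref{prop:main}: Estimated Means}

Let $\be_i=\sqrt M(\hat\bmu_i-\mu)$. Then $\be_0=-\sqrt M\mu$, $\be_i=\frac1i\sum_{l<i}\check\by_l$ for $i\ge1$, and
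\[
\hat\by_i-h\hat\bmu_l=\tilde\by_i-(h/\sqrt M)\,\be_l .
\]

\emph{Proof of \eqref{eq:costb}.} Expanding the products gives
\[
\|\hat\bPhi^{\rm b}_k-\tilde\bPhi_k\|\le\beta\Big(2\Big\|\frac1k\sum_{i<k}\tilde\by_i\Big\|\,\|\be_k\|+\|\be_k\|^2\Big).
\]
By Lemma~\ref{lem:mean}, both $\frac1k\sum_{i<k}\tilde\by_i$ and $\be_k$ have $L_{2q}$ norm at most $20\sqrt M\bar g(T_k)$. The claim follows from H\"older's inequality.

\emph{Proof of \eqref{eq:costo}.} In the same way,
\begin{equation}\label{eq:onlinesum}
\max_{l\le k}\,l\,\|\hat\bPhi^{\rm o}_l-\tilde\bPhi_l\|\le\beta\sum_{i<k}\big(2\|\tilde\by_i\|\|\be_i\|+\|\be_i\|^2\big).
\end{equation}
Let $k_0$ be the largest integer in $[1,k]$ with $T_{k_0}\le M$. It exists because $T_1=M/q$. Hardy's inequality gives $\sum_{1\le i<k_0}\|\be_i\|^2\le4\sum_{i<k_0}\|\check\by_i\|^2$. So the terms of the sum in \eqref{eq:onlinesum} with $i<k_0$ add up to at most
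\[
\sum_{i<k_0}\big(\|\tilde\by_i\|^2+2\|\be_i\|^2\big)\le2M\|\mu\|^2+\sum_{i<k_0}\big(\|\tilde\by_i\|^2+8\|\check\by_i\|^2\big).
\]
By \eqref{eq:energy} and \eqref{eq:mono}, this has $L_q$ norm at most $2M\|\mu\|^2+9c_1k\Psi_k$.

If $k_0<k$, cover the remaining indices by blocks $[m,2m)$, where $m\in\{k_0,2k_0,4k_0,\dots\}$ and $m<k$. For these blocks, $T_{2m}>M$ and hence $T_m>M/2$. By the Cauchy--Schwarz inequality, \eqref{eq:energy} with $2m$ segments, and Lemma~\ref{lem:mean}, one block contributes at most
\[
2\sqrt{2c_1mM}\,\bar g(M)\cdot20\sqrt{mM}\,\bar g(T_m)+400\,mM\bar g(T_m)^2\le6500\,mM\bar g(M)\bar g(T_m)
\]
in $L_q$. By \eqref{eq:mono}, this is at most $6500\sqrt{mk}\,\Psi_k$. The sum of $\sqrt m$ over the blocks is at most $3.5\sqrt k$. Since $9c_1+3.5\cdot6500\le130000$, we obtain \eqref{eq:costo}.

\emph{Proof of \eqref{eq:costo2}.} We now keep the cancellation in the cross term:
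\begin{equation}\label{eq:online2}
k\|\hat\bPhi^{\rm o}_k-\tilde\bPhi_k\|\le\beta\Big(2\Big\|\sum_{0\le l<i<k}\frac{\tilde\by_i\check\by_l^\star}i\Big\|+\sum_{i=1}^{k-1}\|\be_i\|^2+\|\tilde\by_0\|^2+2M\|\mu\|^2\Big).
\end{equation}
Let $U=400kM\bar g(T_k)^2$. By Lemma~\ref{lem:mean} and \eqref{eq:mono}, a sum of $m\le k$ consecutive $\tilde\by_i$ or $\check\by_i$, with weights of modulus at most one, has squared $L_{2q}$ norm at most $mU$. In particular, $\|\be_i\|^2_{L_{2q}}\le U/i$ and $\|\tilde\by_0\|^2_{L_{2q}}\le U$.

Each pair $l<i$ lies in exactly one dyadic rectangle
\[
2am\le l<(2a+1)m\le i<(2a+2)m,\qquad m\in\{1,2,4,\dots\},\quad a\in\{0,1,2,\dots\}.
\]
On one rectangle, restricted to $i<k$, the double sum factors into two sums of the above kind, with $1/i\le1/((2a+1)m)$. Its $L_q$ norm is therefore at most $U/(2a+1)$. Only rectangles with $(2a+1)m<k$ occur. Summing over $a$ costs a factor $\ln(ek)$, and there are at most $1.5\ln(ek)$ values of $m$. So the three random terms in \eqref{eq:online2} have total $L_q$ norm at most $5U\ln^2(ek)$.
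\QED

\subsection{Proofs of Theorems~\ref{thm:batch} and \ref{thm:online}}

Theorem~\ref{thm:batch} follows from \eqref{eq:known}, \eqref{eq:costb}, and $M\bar g(T_k)^2\le\Psi_k$. Theorem~\ref{thm:online} follows from \eqref{eq:known} and \eqref{eq:costo}.
\QED

\subsection{Proof of Theorem~\ref{thm:lower}}

Write $N=N_k$ and $T=T_k$, and let $\mathcal{E}$ be the supremum in (a). We build bounded processes from Gaussian innovations, and then perturb the law of the innovations in three ways.

\emph{Change of measure.} For probability measures $Q\ll P$, let $\chi=\E_P[(dQ/dP)^2]$. H\"older's inequality with exponents $q$, $q$, and $q/(q-2)$ gives
\begin{equation}\label{eq:com}
\E_Q|\bx|\le\chi^{1/q}\|\bx\|_{L_q(P)} .
\end{equation}
Let $P$ be Gaussian with identity covariance. If $Q$ shifts its mean by a vector $b$, then $\chi=e^{\|b\|^2}$. If $Q$ changes its covariance to $I+B$ with $0\preceq B\preceq I/2$, then $\chi=\det(I-B^2)^{-1/2}\le e^{\operatorname{tr}B^2}$.

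\emph{Construction.} Under $P$, let $\bxi_i\in\mathbb{R}^2$, $i\in\mathbb{Z}$, be independent standard Gaussian vectors. The innovations up to time $t$ generate $\cF_t$, and the later ones generate $\cF_t^+$. With $I_{t,\ell}=\{t-\ell+1,\dots,t\}$, set
\[
\bu_{t,\ell}=\frac1{\sqrt\ell}\sum_{i\in I_{t,\ell}}\big(\cos(2\pi st)\,\bxi_{i,1}+\sin(2\pi st)\,\bxi_{i,2}\big).
\]
The covariance of $\bu_{t,\ell}$ and $\bu_{t',\ell'}$ is $\theta\rho$, where
\[
\theta=\theta_{t-t'}=\cos(2\pi s(t-t')),\qquad\rho=|I_{t,\ell}\cap I_{t',\ell'}|/\sqrt{\ell\ell'}\in[0,1].
\]
In particular, this Gaussian family is stationary in $t$.

For an integer $D\ge1$, let $\omega^D_\ell=g(\ell-1)-g(\ell)$ for $1\le\ell<D$, and $\omega^D_D=g(D-1)$. These weights are nonnegative. Telescoping and summation by parts give
\[
\sum_{\tau<\ell\le D}\omega^D_\ell\le g(\tau),\qquad\sum_{\ell\le D}\omega_\ell^D\sqrt\ell=G(D).
\]
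For $0<\eta\le1$, define
\[
\by^{D,\eta}[t]=\frac12\sum_{\ell=1}^D\omega^D_\ell\sin(\eta\,\bu_{t,\ell}).
\]
The terms with $\ell\le\tau$ are $\cF^+_{t-\tau}$-measurable, and the others add up to at most $g(\tau)/2$ in modulus. Hence $\by^{D,\eta}\in\cC^0_\infty(g)$.

We use three identities. For scalar data with $\mu=0$,
\[
|\tilde\by_i|^2=\sum_{a,a'}v_av_{a'}\theta_{a-a'}\,\by[iK+a]\,\by[iK+a'].
\]
Next,
\begin{equation}\label{eq:kappa}
\sum_{a,a'}v_av_{a'}\theta_{a-a'}^2=\frac12\Big(\sum_av_a\Big)^2+\frac12\Big|\sum_av_ae^{j4\pi sa}\Big|^2\ge\frac{\kappa M}2 .
\end{equation}
Finally, for centered jointly Gaussian $\bx,\bx'$,
\begin{equation}\label{eq:sinh}
\E[\sin\bx\sin\bx']=e^{-(\E\bx^2+\E\bx'^2)/2}\sinh\E[\bx\bx'].
\end{equation}
For $|\theta|\le1$, the function $x\mapsto\theta\sinh(\theta x)$ vanishes at $0$, has derivative at least $\theta^2$, and is at most $xe^x$ for $x\ge0$. For fixed $\ell,\ell'$, the matrix of values $\rho$ indexed by $(t,t')$ has row and column sums at most $\sqrt{\ell\ell'}$, so its operator norm is at most $\sqrt{\ell\ell'}$. Therefore
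\begin{equation}\label{eq:Phibar}
\bar\Phi\le\eta^2G(D)^2/4\qquad\text{for the process }\by^{D,\eta}.
\end{equation}

\emph{Step 1: fluctuations at the scale of a segment.} Take $\by=\by^{M,\eta}$ with $\eta^2=\kappa/32$, and let $\varepsilon=1\wedge\sqrt{M/T}$. Under $Q$, let the two coordinate sequences of $(\bxi_i)_{-M<i<N}$ be independent centered Gaussian vectors with covariance $I+B$, where
\[
B_{ii'}=\frac\varepsilon{8M}\max\Big\{0,\,1-\frac{|i-i'|}{4M}\Big\}.
\]
The triangular kernel is positive semidefinite, and the row sums of $B$ are at most $\varepsilon/2$. Thus $0\preceq B\preceq I/2$ and $\operatorname{tr}B^2\le(N+M)\varepsilon^2/(16M)\le q/8$. Counting both coordinates, $\chi\le e^{q/4}$.

Let $|t-t'|<M$ and $\ell,\ell'\le M$. Under $Q$, the covariance of $\bu_{t,\ell}$ and $\bu_{t',\ell'}$ is $\theta(\rho+\Delta)$, where
\[
\frac{\varepsilon\sqrt{\ell\ell'}}{16M}\le\Delta=\frac1{\sqrt{\ell\ell'}}\sum_{i\in I_{t,\ell}}\sum_{i'\in I_{t',\ell'}}B_{ii'}\le\frac\varepsilon8 .
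\]
In particular, the variances are at most $1+\varepsilon/8$. By \eqref{eq:sinh},
\[
\theta\,\E_Q[\sin(\eta\bu_{t,\ell})\sin(\eta\bu_{t',\ell'})]\ge e^{-\eta^2(1+\varepsilon/8)}\big(\theta\sinh(\eta^2\theta\rho)+\eta^2\theta^2\Delta\big).
\]
Sum this against the nonnegative weights $v_av_{a'}\omega^M_\ell\omega^M_{\ell'}/4$. By \eqref{eq:kappa} and $e^{-9/8}\ge1/4$,
\[
\E_Q\tilde\bPhi_k\ge e^{-\eta^2\varepsilon/8}\,\bar\Phi+\eta^2\varepsilon\kappa\sigma^2/512 .
\]
By \eqref{eq:Phibar},
\[
\E_Q\tilde\bPhi_k-\bar\Phi\ge\eta^2\varepsilon\sigma^2\Big(\frac\kappa{512}-\frac{\eta^2}{32}\Big)=2^{-15}\kappa^2\varepsilon\sigma^2.
\]
Now \eqref{eq:com} yields
\begin{equation}\label{eq:low1}
\mathcal{E}\ge2^{-16}\kappa^2\sigma^2\big(1\wedge\sqrt{M/T}\big).
\end{equation}

\emph{Step 2: a slowly varying amplitude.} We prove (b). We may assume $T>2M$, since otherwise its right side is not positive. Let $D=\lceil T\rceil$. Under $P_\pm$, keep $\bxi$ standard, and add independent innovations $\bzeta_i\sim\mathcal{N}(\pm D^{-1/2},1)$, $i\in\mathbb{Z}$. Define
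\[
\bz[t]=\sum_{\ell=2M}^D\omega^D_\ell\sin\Big(\frac1{\sqrt\ell}\sum_{i\in I_{t,\ell}}\bzeta_i\Big),\qquad
\by[t]=\frac12\by^{M,1}[t]+\frac14\bz[t]\sin(\bu_{t,2M}).
\]
In both parts of $\by[t]$, the term with index $\ell$ depends only on innovations in $I_{t,\ell}$. The terms with $\ell>\tau$ add up to at most $g(\tau)/2$ in modulus. So $\by\in\cC^0_\infty(g)$ under both laws. Let $\bar\Phi_\pm$ be the corresponding values of $\bar\Phi(s)$.

Since $\bz$ is odd in $\bzeta$, the moments $\E_\pm[\bz[t]\bz[t']]$ agree, and $\E_\pm\bz[t]=\pm\vartheta$ for a number $\vartheta$. We have $e^{-1/2}\sin x\ge x/2$ on $[0,1]$, and $\sum_{\ell<2M}\omega_\ell^D\sqrt\ell\le G(2M)$. Hence
\[
\vartheta=e^{-1/2}\sum_{\ell=2M}^D\omega^D_\ell\sin\sqrt{\ell/D}\ge\frac{G(T)-G(2M)}{2\sqrt{2T}} .
\]
Only the cross terms differ between $\bar\Phi_+$ and $\bar\Phi_-$, so
\[
\bar\Phi_+-\bar\Phi_-=\frac\vartheta4\sum_{a,a'}\sum_{\ell\le M}v_av_{a'}\omega^M_\ell\,\theta_{a-a'}\,\E[\sin(\bu_{a,\ell})\sin(\bu_{a',2M})].
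\]
By \eqref{eq:sinh}, the product of the last two factors is at least $e^{-1}\theta^2\rho\ge0$. If $a\le a'$, then $I_{a,\ell}\subset I_{a',2M}$ and $\rho=\sqrt{\ell/(2M)}$. These pairs carry at least half of the sum in \eqref{eq:kappa}. Therefore
\[
\bar\Phi_+-\bar\Phi_-\ge\frac\vartheta{4e}\cdot\frac\sigma{\sqrt{2M}}\cdot\frac{\kappa M}4\ge\frac\kappa{64e}\sqrt{\frac MT}\;\sigma\big(G(T)-G(2M)\big).
\]

We finish with Le Cam's two-point argument \cite{tsybakov}. The data depend only on innovations with $-D<i<N$. Restricted to these, $P=P_+$ and $Q=P_-$ have $\chi\le e^{4(N+D)/D}\le e^{6q}$. If $\check\bPhi$ has $L_q$ error at most $\mathcal{R}$ under both laws, then \eqref{eq:com} gives
\[
\bar\Phi_+-\bar\Phi_-\le\E_-|\check\bPhi-\bar\Phi_-|+\E_-|\check\bPhi-\bar\Phi_+|\le(1+e^6)\mathcal{R}.
\]
This proves (b).

For $T\ge M$, \eqref{eq:Psi2} and $G(2M)\le\sqrt2\sigma$ give
\[
\Psi_k\le\sqrt{M/T}\,\sigma\big(G(T)-G(2M)\big)+\sqrt{2M/T}\,\sigma^2 .
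\]
So in this range, (a) follows from (b) and \eqref{eq:low1}.

\emph{Step 3: a coherent oscillation.} Let $T<M$, $D=\lceil T\rceil\le M$, and $\by=\by^{D,1}$. Let $f_t$ be either $\cos(2\pi st)$ or $\sin(2\pi st)$. Since their squares add to one, we can choose so that
\[
\frac1k\sum_{i<k}\sum_{a<M}v_af_{iK+a}^2\ge\frac{\sqrt{\kappa M}}2 .
\]
Under $Q$, shift the corresponding coordinate of $\bxi_i$ by $D^{-1/2}$ for $-D<i<N$. Then $\chi\le e^{q+1}$. For $0\le t<N$, the variable $\bu_{t,\ell}$ has mean $f_t\sqrt{\ell/D}$ and variance one, so
\[
f_t\,\E_Q\by[t]=\frac{e^{-1/2}}2\sum_{\ell\le D}\omega_\ell^Df_t\sin\big(f_t\sqrt{\ell/D}\big)\ge\frac14f_t^2\,\bar g(D).
\]
We have $|\tilde\by_i|\ge\sum_av_af_{iK+a}\by[iK+a]$. By Jensen's inequality,
\[
\E_Q\tilde\bPhi_k\ge\Big(\frac1k\sum_{i<k}\E_Q|\tilde\by_i|\Big)^2\ge\frac{\kappa M\bar g(D)^2}{64}\ge\frac{\kappa\Psi_k}{128}.
\]
The last step uses $\bar g(D)=\bar g(T)$ if $T\le1$, and $D\le2T$ otherwise. By \eqref{eq:com} and \eqref{eq:Phibar},
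\[
\kappa\Psi_k/128\le e^{3/2}\mathcal{E}+\sigma^2/4 .
\]
Since $\sigma^2\le2^{16}\kappa^{-2}\mathcal{E}$ by \eqref{eq:low1}, this completes the proof of (a).

\emph{Step 4: estimated means.} On $\cC^0_\infty(g)$ we have $\mu=0$. By Proposition~\ref{prop:main}, both algorithms are then within $130000\beta\Psi_k$ of $\tilde\bPhi_k$ in $L_q$. This gives the first claim in (c), with $c'=c/260000$.

For the second claim, suppose first that $G(\infty)<\infty$. For large $k$,
\[
\ln^2(ek)\,M\bar g(T_k)^2/\Psi_k=\ln^2(ek)\,\bar g(T_k)/\bar g(M),
\]
which tends to zero. So (a), \eqref{eq:costb}, and \eqref{eq:costo2} give the claim. If $G(\infty)=\infty$, then eventually $G(T_k)\ge2G(2M)$, and the right side of (b) is at least $c\kappa\Psi_k/2$.
\QED

\subsection{Proofs of Corollaries~\ref{cor:threshold} and \ref{cor:Lmixing}}

With the other parameters fixed, $T_k=\Theta(k)$. By \eqref{eq:gbar} and \eqref{eq:Psi2}, $\Psi_k=\Theta(G(k)/\sqrt k)$, where $G(k)=\sum_{\tau<k}g(\tau)(\sqrt{\tau+1}-\sqrt\tau)$. Corollary~\ref{cor:threshold} now follows from Theorems~\ref{thm:batch}, \ref{thm:online}, and \ref{thm:lower}(b),(c). Corollary~\ref{cor:Lmixing} follows from \eqref{eq:Psi2} and \eqref{eq:GL}.
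\QED

\subsection{Proof of Theorem~\ref{thm:highprob}}

The error $\hat\bPhi^{\rm o}_k(s)-\bar\Phi(s)$ is a matrix trigonometric polynomial of degree less than $M$. By Bernstein's inequality for such polynomials, its derivative is bounded by $2\pi M$ times its supremum norm. Since $\pi/8<1/2$, the supremum is at most twice the maximum over $8M$ equally spaced frequencies.

Fix one of these frequencies and $m=2^i$, $i\ge0$. Note that $q_m\ge\ln16>2$. By Theorem~\ref{thm:online} and Markov's inequality,
\[
\max_{k\le m}\,k\,\|\hat\bPhi^{\rm o}_k-\bar\Phi\|\le e\big(2\cdot10^5\,m\Psi_m(q_m)+2M\|\mu\|^2\big)
\]
except with probability $e^{-q_m}=\nu/(16M(1+i)^2)$. These probabilities sum to less than $\nu$ over all $i$ and all grid frequencies. For $m/2<k\le m$ we have $q_k=q_m$, and $m\Psi_m(q_m)\le2k\Psi_k(q_k)$ by \eqref{eq:mono}. The claim follows.
\QED

\subsection{Proof of Proposition~\ref{prop:bias}}

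We use the classical decomposition into martingale projections, as in \cite{mcleish}. Let
\[
\bd_{t,i}=\E[\by[t]\mid\cF_{t-i}]-\E[\by[t]\mid\cF_{t-i-1}],\qquad p_i^2=\frac1N\sum_{t<N}\|\bd_{t,i}\|^2_{L_2}.
\]
Orthogonality and \eqref{eq:proj} give $\sum_{i\ge\tau}p_i^2\le g(\tau)^2$. Apply the Cauchy--Schwarz inequality on the blocks $4^l-1\le i<4^{l+1}-1$. By \eqref{eq:scales}, $\sum_ip_i\le2\sqrt3\,G(\infty)$.

Orthogonality also gives $R[d]=\sum_{i\ge0}\E[\bd_{t+d,i+d}\,\bd_{t,i}^\top]$ for $t,d\ge0$. Averaging over $t<N-d$ yields $(1-d/N)\|R[d]\|\le\sum_ip_ip_{i+d}$. Sum over $d<N$ and let $N\to\infty$ to get the first claim. The rest follows from $\bar\Phi(s)=\sum_de^{-j2\pi sd}R[d]\sum_av_av_{a+|d|}$ and dominated convergence.
\QED

\section{Examples}\label{sec:examples}

\emph{Polynomial decay.} Let $g(\tau)=(1+\tau)^{-\alpha}$ and $N=N_k\ge qM$. Up to factors depending only on $\alpha$,
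\[
\Psi_k\asymp\begin{cases}
\sqrt{qM/N},&\alpha>1/2,\\
\sqrt{qM/N}\,\ln(eM)\ln(eN/q),&\alpha=1/2,\\
M^{1-\alpha}(q/N)^\alpha,&0<\alpha<1/2.
\end{cases}
\]
By Theorem~\ref{thm:lower}, all three orders are attained, including both logarithms. The bounds of \cite{zl25} cover this class only when $\alpha>1$.

\emph{Non-summable dependence.} Let $\bzeta_t$ be independent random signs, let $1/2<\alpha\le1$, and set
\[
\by[t]=\sum_{i\ge0}2^{-\alpha i}\,\bzeta_t\bzeta_{t-1}\cdots\bzeta_{t-2^i+1}.
\]
With respect to these innovations, $\gamma_\infty(\tau,\by)\le(1+\tau)^{-\alpha}/(1-2^{-\alpha})$, while $\gamma_2(\tau,\by)\ge(2\tau)^{-\alpha}$ for $\tau\ge1$. The $L_2$ physical dependence measure at lag $\tau$ equals $\sqrt2\,\gamma_2(\tau,\by)$. So the summability assumptions of \cite{zl25,zhangwu,wang} fail for this representation. Theorem~\ref{thm:batch} still gives an error of order $\sqrt{qM/N}+qM/N$ for every $q\ge2$.

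\emph{A finite Markov chain.} The two-state chain simulated in \cite{zl25} has bounded $M_p(\by)$, and the estimate used there is $\Gamma_{d,p}(\by)=O(p)$. For fixed $M$ and $K$, the bound of \cite{zl25} at confidence $1-\nu$ is then of order $\ln^{5/2}(1/\nu)/\sqrt k$, for one frequency and one iteration. From the same estimate, Corollary~\ref{cor:Lmixing} and Markov's inequality give $\ln^{3/2}(1/\nu)/\sqrt k$ when $2\le\ln(1/\nu)\le k$. Theorem~\ref{thm:highprob} extends this to all frequencies and iterations simultaneously, with $q_k$ in place of $\ln(1/\nu)$.

\section{Conclusion and Future Work}\label{sec:conclusion}

We have determined how the worst-case deviation of the Bartlett and Welch estimators depends on the mixing profile, the moment order, the segment length, and the sample size. The overlap enters only through the number of samples used. Estimating the mean leaves the upper bound unchanged in order, apart from the initialization of the online algorithm. The rate $1/\sqrt k$ survives well beyond $L$-mixing, exactly as long as $\sum_\tau g(\tau)/\sqrt{\tau+1}$ converges.

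The absolute constants are too large for practical confidence intervals, and reducing them would be useful. Our lower bounds do not cover windows that change sign. For the algorithms with estimated means, they also leave out short records at frequencies where $|h(s)|$ is comparable to $\sqrt M$. The worst-case error for data with fewer than four moments is not addressed here.

\begin{thebibliography}{99}

\bibitem{stoica} P. Stoica and R. Moses, \emph{Spectral Analysis of Signals}. Prentice Hall, 2005.

\bibitem{liuwu} W. Liu and W. B. Wu, ``Asymptotics of spectral density estimates,'' \emph{Econometric Theory}, vol. 26, 2010.

\bibitem{wu} W. B. Wu, ``Nonlinear system theory: Another look at dependence,'' \emph{Proc. Natl. Acad. Sci. USA}, vol. 102, 2005.

\bibitem{fiecas} M. Fiecas, C. Leng, W. Liu, and Y. Yu, ``Spectral analysis of high-dimensional time series,'' \emph{Electron. J. Stat.}, vol. 13, 2019.

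\bibitem{wang} L. Wang, L. Shen, and Z. Zhou, ``Sparse spectral precision matrix estimation for high-dimensional time series,'' arXiv:2611.41520, 2026.

\bibitem{zhangwu} D. Zhang and W. B. Wu, ``Convergence of covariance and spectral density estimates for high-dimensional locally stationary processes,'' \emph{Ann. Statist.}, vol. 49, 2021.

\bibitem{moulines} E. Moulines, A. Naumov, and S. Samsonov, ``A note on concentration inequalities for the overlapped batch mean variance estimators for Markov chains,'' arXiv:2505.08456, 2025.

\bibitem{lamperski} A. Lamperski, ``Non-asymptotic pointwise and worst-case bounds for classical spectrum estimators,'' arXiv:2303.11908, 2023.

\bibitem{gerencser} L. Gerencs\'er, ``On a class of mixing processes,'' \emph{Stochastics}, vol. 26, 1989.

\bibitem{zl24} Y. Zheng and A. Lamperski, ``Non-asymptotic analysis of classical spectrum estimators with $L$-mixing time-series data,'' arXiv:2410.02951, 2024.

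\bibitem{zl25} Y. Zheng and A. Lamperski, ``Non-asymptotic analysis of classical spectrum estimators for $L$-mixing time-series data with estimated means,'' arXiv:2504.00217, 2025.

\bibitem{thesis} Y. Zheng, ``Non-asymptotic convergence under mixing data: Variants of stochastic gradient descent and methods in time series analysis,'' Ph.D. thesis, University of Minnesota, arXiv:2612.34904, 2026.

\bibitem{mcleish} D. L. McLeish, ``A maximal inequality and dependent strong laws,'' \emph{Ann. Probab.}, vol. 3, 1975.

\bibitem{mw} M. Maxwell and M. Woodroofe, ``Central limit theorems for additive functionals of Markov chains,'' \emph{Ann. Probab.}, vol. 28, 2000.

\bibitem{pu} M. Peligrad and S. Utev, ``A new maximal inequality and invariance principle for stationary sequences,'' \emph{Ann. Probab.}, vol. 33, 2005.

\bibitem{puw} M. Peligrad, S. Utev, and W. B. Wu, ``A maximal $L_p$-inequality for stationary sequences and its applications,'' \emph{Proc. Amer. Math. Soc.}, vol. 135, 2007.

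\bibitem{dejong} R. M. de Jong and J. Davidson, ``Consistency of kernel estimators of heteroscedastic and autocorrelated covariance matrices,'' \emph{Econometrica}, vol. 68, 2000.

\bibitem{pinelis} I. Pinelis, ``Optimum bounds for the distributions of martingales in Banach spaces,'' \emph{Ann. Probab.}, vol. 22, 1994.

\bibitem{rio} E. Rio, ``Moment inequalities for sums of dependent random variables under projective conditions,'' \emph{J. Theoret. Probab.}, vol. 22, 2009.

\bibitem{latala} R. Lata{\l}a, ``Estimation of moments of sums of independent real random variables,'' \emph{Ann. Probab.}, vol. 25, 1997.

\bibitem{tsybakov} A. B. Tsybakov, \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\end{thebibliography}
\end{document}
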